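\documentclass[compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Nm}{\mathrm{N}}

\title{Trackability of Populations in Weak Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when, and how quickly, a population of identical agents on a strongly connected colored graph can be tracked from the number of agents on each color. A hypothesis is a sequence of node occupancies which explains these counts, and a population is trackable if the number of hypotheses grows at most polynomially with time. We show that trackability for every population size is a rank condition which can be tested in polynomial time, although trackability for one given size is PSPACE-complete and the first untrackable size can be exponential. When the rank condition holds, we find the worst-case number of hypotheses for $k$ agents and $t$ observations up to a constant factor, uniformly in $k$ and $t$. The formula involves the Weil heights of finitely many algebraic numbers attached to the graph. If the least of these heights is $h>0$, then reconstruction from an unknown start, apart from a bounded number of steps at either end, takes $(\ln k)/h+O(1)$ observations in the worst case. Independent Markovian agents have a sharp threshold at half that time. We also find the conditional entropy rate up to a bounded term and the exact number of colors needed to track every population.
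\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that $k$ identical agents walk simultaneously on a known directed graph with $n$ colored nodes, and that at each step a sensor reports how many agents stand on each color. The goal is to recover how many stand on each node. This is the problem faced by a network of counting sensors which watches many targets and cannot tell them apart.

The case $k=1$ is the subject of the theory of \emph{weak models}. Crespi, Cybenko, and Jiang showed that the number of node sequences consistent with the observations grows either polynomially or exponentially, and called the model \emph{trackable} in the first case \cite{Crespi}. Chilenski et al.\ proved that this number is bounded in a strongly connected trackable model \cite{Analytic}. They went on to study how large it can be, how long reconstruction takes, and, following Geiger and Temmel \cite{Geiger}, how trackability is reflected in the conditional entropy rate. In automata theory the same number is the degree of ambiguity \cite{Weber}, whose largest finite value was recently shown to be $2^{\Theta(n)}$ \cite{Kiefer}.

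A population of fixed size is itself a weak model, with $\binom{k+n-1}{n-1}$ nodes. The single-agent theory therefore applies to one $k$ at a time, but it does not say what happens as $k$ grows. Work on aggregate observations has produced algorithms which estimate likely flows of agents \cite{Sheldon,Haasler}. Related questions have been studied for bodies crossing sensor beams \cite{Erickson} and for the control of arbitrarily large populations \cite{Bertrand}. We know of no earlier criterion for the trackability of all populations, nor of a sharp count of their hypotheses.

This paper answers the questions of \cite{Analytic} for populations. Whether all populations are trackable turns out to be a matter of linear algebra, akin to the invertibility of linear systems \cite{Sain}. The number of hypotheses and the reconstruction time are matters of arithmetic. A false hypothesis can satisfy every linear constraint and still be eliminated, because agents come in whole numbers. The main result, Theorem~\ref{thm:size}, measures this effect up to a constant factor. Its proof treats each embedding of a number field separately, an idea familiar from the entropy formula for automorphisms of solenoids \cite{Lind}.

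Section~\ref{sec:bg} reduces the problem to counting integer solutions of a linear system. Section~\ref{sec:track} characterizes trackability, and Section~\ref{sec:size} counts the hypotheses. Section~\ref{sec:recon} finds the worst-case reconstruction time, while Section~\ref{sec:entropy} treats random agents. Section~\ref{sec:extremal} constructs models with prescribed behavior and proves the hardness result. Section~\ref{sec:summary} is a summary.

\section{Background: Populations and Ghosts}
\label{sec:bg}
A \emph{weak model} $G=(V,E,\ell,\Phi)$ is a finite directed graph with a coloring $\ell:V\to\Phi$. We write $n=|V|$. A \emph{hypothesis} for a color sequence is a walk which emits it. The model is \emph{trackable} if the largest number of hypotheses for a sequence of length $t$ is bounded by a polynomial in $t$. We use the following \emph{cycle criterion} \cite{Crespi,Taxonomy,Weber}: a model is untrackable if and only if two distinct closed walks starting at the same node emit the same color sequence.

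Let $C\in\{0,1\}^{\Phi\times V}$ have a one in position $(\ell(v),v)$ for each $v$ and zeros elsewhere. The \emph{population model} $G^{(k)}$ is the weak model whose nodes are the vectors $x\in\Z_{\geq0}^V$ with sum $k$. The color of $x$ is $Cx$. There is an edge from $x$ to $x'$ if some edge counts $\phi\in\Z_{\geq0}^E$ satisfy
\begin{gather}
\sum_v\phi(u,v)=x(u),\qquad \sum_u\phi(u,v)=x'(v).\label{eq:flow}
\end{gather}
Let $n_G(k,t)$ be the largest number of hypotheses in $G^{(k)}$ for a sequence of $t$ observations. Hypotheses do not record identities, since two agents which meet can exchange them unnoticed.

Unless stated otherwise, $G$ is strongly connected and has at least one edge. The notation $f\asymp g$ means that $f/g$ lies between two positive constants. Implied constants and constants named $c$ may depend on the model, but never on $k$ or $t$.

Make an out-copy and an in-copy of every node, and join the out-copy of $u$ to the in-copy of $v$ whenever $(u,v)\in E$. Call the components of this bipartite graph \emph{junctions}, and let $m$ be their number. Define $m\times n$ zero-one matrices $A$ and $B$ as follows: column $v$ of $A$ marks the junction of the out-copy of $v$, and column $v$ of $B$ marks that of its in-copy. Equation~\eqref{eq:flow} implies $Ax=Bx'$. The difference $g=(g_1,\dots,g_t)$ of two hypotheses for the same observations therefore satisfies
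\begin{gather}
Ag_s=Bg_{s+1}\ \ (s<t),\qquad Cg_s=0\ \ (s\leq t).\label{eq:ghost}
\end{gather}
We call any rational solution of \eqref{eq:ghost} a \emph{ghost}. Its \emph{size} is the largest modulus of its entries. Let $\Gamma_t(R)$ be the number of integer ghosts of length $t$ and size at most $R$.

\begin{lemma}
\label{lem:lift}
There is a walk $\bar x$ of length $t$ in $G^{(k)}$ such that $\bar x+g$ is a walk with the same colors for every integer ghost $g$ of size at most $k/(2n^4)$. Consequently,
\begin{gather}
\Gamma_t\big(k/(2n^4)\big)\leq n_G(k,t)\leq\Gamma_t(k).
\end{gather}
\end{lemma}
\begin{proof}
Let $g$ be an integer ghost of size $R$. Give the out-copy of $u$ the supply $g_s(u)$ and the in-copy of $v$ the demand $g_{s+1}(v)$. Supply equals demand in each junction. Routing along a spanning tree of each junction gives $\tilde g_s\in\Z^E$ which satisfies \eqref{eq:flow} for the pair $(g_s,g_{s+1})$ and has entries of modulus at most $2nR$. We call $\tilde g$ the \emph{lift} of $g$.

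Choose a simple cycle through each edge. For each such cycle, put $\lfloor k/n^3\rfloor$ agents on every node and let them circulate. This uses at most $k$ agents, and the others may walk arbitrarily. In the resulting walk $\bar x$, every edge carries at least $\lfloor k/n^3\rfloor$ agents at every step. If $R\leq k/(2n^4)$, adding $\tilde g$ leaves all counts nonnegative. Since $Cg_s=0$, it changes neither the colors nor the number of agents. The upper bound follows by subtracting one hypothesis from all the others.
\end{proof}

We now apply Kronecker's theorem on matrix pencils \cite[Ch.~XII]{Gantmacher} over $\Q$ to the restrictions of $A$ and $B$ to $\ker C$. It gives a rational basis of $\ker C$ in which \eqref{eq:ghost} splits into independent systems. Each acts on its own block $\xi$ of coordinates and is of one of four kinds:
\begin{enumerate}
\item \emph{Free:} $\xi_s=(u_s,\dots,u_{s+\epsilon})$, where $\epsilon\geq0$ is fixed and $u$ is an arbitrary scalar sequence.
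\item \emph{Overdetermined:} $(\xi_s,0)=(0,\xi_{s+1})$, with one scalar zero on each side. For $t>n$ the only solution is zero.
\item \emph{Boundary:} $\xi_{s+1}=J\xi_s$ or $\xi_s=J\xi_{s+1}$, where $J$ is a nilpotent Jordan block. Solutions vanish for $s>n$ or for $s\leq t-n$, respectively.
\item \emph{Persistent:} $\xi_{s+1}=F\xi_s$, where $F$ is an invertible rational matrix. We collect these into a single, possibly empty, block.
\end{enumerate}
Let $d$, the \emph{defect} of $G$, be the number of free blocks. Let $b$ be the total dimension of the boundary blocks. Call the complex eigenvalues of $F$ the \emph{zeros} of $G$. From the list,
\begin{gather}
dt\leq\dim\{\text{ghosts of length }t\}\leq dt+n,\label{eq:dim}\\
d=n-\operatorname{rank}_{\Q(z)}Q(z),\qquad
Q(z)=\begin{pmatrix}A-zB\\ C\end{pmatrix}.
\end{gather}
If $d=0$, the zeros are the numbers $\alpha\neq0$ at which $Q(\alpha)$ has rank less than $n$.

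These data can be computed in polynomial time. The rank of $Q(z)$ is the largest rank among $Q(0),\dots,Q(n)$. If $d=0$, solve \eqref{eq:ghost} for $t=2n+2$. Then $F$ is the map $g_{n+1}\mapsto g_{n+2}$, and the solution space has dimension $b+\dim F$.

\section{Trackability of Large Populations}
\label{sec:track}
The defect decides whether tracking survives as the population grows.

\begin{theorem}
\label{thm:track}
If $d=0$, then $G^{(k)}$ is trackable for every $k$. If $d>0$, then $G^{(k)}$ is untrackable for every $k\geq n^43^n$.
\end{theorem}
\begin{proof}
A linear subspace of dimension $r$ projects injectively onto some $r$ coordinates. Hence \eqref{eq:dim} and Lemma~\ref{lem:lift} give
\begin{gather}
n_G(k,t)\leq(2k+1)^{dt+n},
\end{gather}
which settles the case $d=0$.

If $d>0$, Cramer's rule gives a nonzero vector $v(z)=\sum_iv_iz^i$ with $Q(z)v(z)=0$ whose nonzero entries are signed minors of order less than $n$. In each column of $Q(z)$ the moduli of the coefficients sum to three. Thus $v(z)$ has degree less than $n$ and integer coefficients of modulus at most $3^{n-1}$.

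Comparing coefficients gives $Av_i=Bv_{i-1}$ and $Cv_i=0$. So $g_s=v_{-s}$ solves \eqref{eq:ghost} for all $s\in\Z$ and is supported within $n$ consecutive times. Sums of disjoint translates show that $\Gamma_t(3^{n-1})\geq2^{\lfloor t/n\rfloor}$. By Lemma~\ref{lem:lift}, $n_G(k,t)$ grows exponentially once $k\geq n^43^n$.
\end{proof}

The test extends to graphs which are not strongly connected. The edge counts of a closed walk in $G^{(k)}$ sum to a nonnegative circulation, so they involve only edges which lie on cycles. By the cycle criterion we may delete all nodes and edges which lie on no cycle. If nothing remains, all populations are trackable. Otherwise the two proofs above apply unchanged. Trackability of all populations is therefore decidable in polynomial time for every weak model.

The theorem also solves the sensor design problem.

\begin{corollary}
\label{cor:colors}
The least number of colors which makes all populations on a given strongly connected graph trackable is $n-m+1$.
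\end{corollary}
\begin{proof}
The sum of the rows of $A-zB$ is $1-z$ times the sum of the rows of $C$. So $Q(z)$ has rank at most $m+|\Phi|-1$, and $d=0$ requires $|\Phi|\geq n-m+1$.

Conversely, choose for each junction a node whose in-copy lies in it. Give these $m$ nodes a common color and every other node a color of its own. A vector in the kernel of $Q(z)$ is supported on the chosen nodes. On these columns $B$ is a permutation matrix, so $A-zB$ is nonsingular over $\Q(z)$ and the vector is zero.
\end{proof}

This is a cyclomatic number, as in the classical placement of counters in a flowchart \cite{Knuth}.

As an example, take the nodes $00,01,10,11$ with the edges $ij\to jl$, and color each node by its last bit. A single agent is located by its last two colors. However, $n-m+1=3$, so some population is untrackable. In fact two agents starting at $00$ can emit $1100$ and $0000$, or $1000$ and $0100$. The counts are the same, and both agents return to $00$.

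\section{Size of the Hypothesis Set}
\label{sec:size}
The count of hypotheses depends on two invariants of each zero. Let $\alpha\neq0$ be algebraic of degree $D$. Let $\K=\Q(\alpha)$, let $\OO$ be its ring of integers, and let $\iota$ range over the $D$ embeddings of $\K$ in $\mathbb{C}$. Write $\mathfrak a=\{w\in\OO:\alpha w\in\OO\}$ for the denominator ideal of $\alpha$, and $\Nm$ for the norm. Define
\begin{gather}
h(\alpha)=\frac1D\Big(\ln\Nm\mathfrak a+\sum_\iota\ln\max(1,|\iota\alpha|)\Big),\label{eq:height}\\
\theta(\alpha)=\frac1D\,\#\{\iota:|\iota\alpha|=1\}.
\end{gather}
The number $h(\alpha)$ is the \emph{Weil height}. It is zero exactly when $\alpha$ is a root of unity. It equals $\frac1D\ln\mathcal M(f)$, where $f$ is the primitive integer minimal polynomial of $\alpha$ \cite[Ch.~1]{Bombieri}. Here the \emph{Mahler measure} $\mathcal M(f)$ is the modulus of the leading coefficient times the product of the moduli of the roots outside the unit circle.

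Two lemmas are needed. A \emph{box} is a set of the form $\{(y_\iota):|y_\iota-a_\iota|\leq r_\iota\text{ for all }\iota\}$, where conjugate embeddings have conjugate centers and equal positive radii. An element $w\in\K$ lies in the box if $(\iota w)$ does. The first lemma is a standard consequence of Minkowski's theorem.

\begin{lemma}
\label{lem:box}
Let $\mathfrak c$ be a nonzero ideal of $\OO$, and put $\mu=(\prod_\iota r_\iota/\Nm\mathfrak c)^{1/D}$. A box with radii $r_\iota$ contains $O((1+\mu)^D)$ elements of $\mathfrak c$. It contains $\Omega(\mu^D)$ elements if $\mu\geq\mu_*$. The constant $\mu_*$ and the implied constants depend only on $\K$.
\end{lemma}
\begin{proof}
Minkowski's theorem states that a box centered at zero contains a nonzero element of $\mathfrak c$ if the product of its radii exceeds a constant, depending on $\K$, times $\Nm\mathfrak c$ \cite[Thm.~I.5.3]{Neukirch}. So there is a nonzero $w\in\mathfrak c$ with $|\iota w|\leq cr_\iota/\mu$ for all $\iota$, and
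\begin{gather*}
\Nm\mathfrak c\leq\prod_\iota|\iota w|\leq c^D\Nm\mathfrak c.
\end{gather*}
It follows that $|\iota w|\asymp r_\iota/\mu$ for all $\iota$, and that $w\OO$ has index at most $c^D$ in $\mathfrak c$. Hence $\OO\subseteq w^{-1}\mathfrak c\subseteq\nu^{-1}\OO$ for a fixed integer $\nu$. Division by $w$ turns the box into one with all radii $\asymp\mu$. Counting the points of the fixed lattices $\OO$ and $\nu^{-1}\OO$ in it gives the two bounds.
\end{proof}

For a complex polynomial, let $\|\cdot\|$ denote the largest modulus of a coefficient. Fix $j\geq1$. Let $Z_T(R)$ be the number of polynomials $q\in\K[y]$ of degree less than $j$ such that, for $r=0,\dots,T$,
\begin{gather}
\alpha^rq(y+r)\in\OO[y],\qquad \max_\iota\|\iota(\alpha^rq(y+r))\|\leq R.\label{eq:orbit}
\end{gather}

\begin{lemma}
\label{lem:block}
Write $h=h(\alpha)$ and $\theta=\theta(\alpha)$. Uniformly in $T\geq1$ and $R>0$,
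\begin{gather}
Z_T(R)\asymp\prod_{i=0}^{j-1}\Big(1+\frac{R}{T^{i\theta}e^{Th}}\Big)^D.\label{eq:block}
\end{gather}
Moreover, $Z_T(R)=1$ if $Re^{-Th}$ is smaller than a positive constant. All constants depend only on $\alpha$ and $j$.
\end{lemma}
\begin{proof}
Write $q=\sum_iq_iy^i$. Integer translations are automorphisms of $\OO[y]$, so the first condition in \eqref{eq:orbit} says that $\alpha^rq_i\in\OO$ for all $i$ and $r$. Comparing valuations, this means that every $q_i$ lies in $\mathfrak a^T$.

For the second condition, define
\begin{gather*}
(y_\iota,\rho_{\iota i})=\begin{cases}
(0,\,1),&|\iota\alpha|<1\\
(T,\,|\iota\alpha|^T),&|\iota\alpha|>1\\
(0,\,T^i),&|\iota\alpha|=1,
\end{cases}
\end{gather*}
and let $q_{\iota i}$ be the coefficient of $(y-y_\iota)^i$ in $\iota q$. We claim that
\begin{gather}
\max_{0\leq r\leq T}|\iota\alpha|^r\|\iota q(y+r)\|\asymp\max_i\rho_{\iota i}|q_{\iota i}|.\label{eq:local}
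\end{gather}

Suppose first that $|\iota\alpha|\neq1$. The right side is the term $r=y_\iota$ of the left side. Moving $r$ a distance $l$ from $y_\iota$ multiplies the norm by $O((1+l)^j)$ and multiplies $|\iota\alpha|^r$ by a factor which is exponentially small in $l$. This proves \eqref{eq:local} in this case.

Suppose next that $|\iota\alpha|=1$. The binomial theorem bounds the left side by a constant times the right side. Conversely, if the left side is at most one, then $|\iota q|\leq j$ on the real interval $[0,T]$. So $\iota q(Ty)$ is bounded on $[0,1]$, and its coefficients $T^iq_{\iota i}$ are bounded. The claim follows.

Multiplying $R$ by a constant changes the right side of \eqref{eq:block} by a bounded factor. It therefore suffices to count the polynomials with coefficients in $\mathfrak a^T$ such that $|q_{\iota i}|\leq R/\rho_{\iota i}$ for all $\iota$ and $i$. Choose $q_{j-1},\dots,q_0$ in that order. The difference $q_{\iota i}-\iota q_i$ is a linear function of the coefficients already chosen, so $q_i$ ranges over a box with radii $R/\rho_{\iota i}$. By \eqref{eq:height}, the parameter of Lemma~\ref{lem:box} for this box is
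\begin{gather*}
\mu_i=R\,T^{-i\theta}e^{-Th}.
\end{gather*}
That lemma gives the upper bound at once. For the lower bound, note that $\mu_i$ is nonincreasing in $i$. The indices with $\mu_i<\mu_*$ are thus the highest ones, and their conditions are met by setting all of those $q_i$ to zero. Each remaining coefficient has $\Omega(\mu_i^D)$ choices, whatever was chosen before it.

Finally, suppose that $q\neq0$ is counted and has degree $i$. Then $q_{\iota i}=\iota q_i$, so
\begin{gather*}
\Nm\mathfrak a^T\leq\prod_\iota|\iota q_i|\leq\mu_i^D\,\Nm\mathfrak a^T.
\end{gather*}
Hence $\mu_0\geq\mu_i\geq1$, which proves the last assertion.
\end{proof}

Let $(\alpha,j)$ range over the complex Jordan blocks of $F$, where $\alpha$ is the eigenvalue and $j$ is the size. Define
\begin{gather}
W(R,t)=\prod_{(\alpha,j)}\ \prod_{i=0}^{j-1}\Big(1+\frac{R}{t^{\,i\theta(\alpha)}e^{\,th(\alpha)}}\Big).
\end{gather}
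If $G$ has zeros, let $h_*$ be the least of their heights.

\begin{theorem}
\label{thm:size}
If all populations on the strongly connected model $G$ are trackable, then, uniformly in $k\geq1$ and $t>n$,
\begin{gather}
n_G(k,t)\asymp k^b\,W(k,t).
\end{gather}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:track} there are no free blocks, and the overdetermined blocks vanish because $t>n$.

Over $\Q$, the matrix $F$ is similar to a direct sum of companion matrices of powers $f^j$ of irreducible polynomials. Fix one of these, and let $\alpha$ be a root of $f$, of degree $D$. Consider the map $q(y)\mapsto\alpha q(y+1)$ on the polynomials of degree less than $j$ over $\K=\Q(\alpha)$. Over $\K$ it is a single Jordan block, so its minimal polynomial over $\Q$ is $f^j$ up to a scalar. The space has dimension $jD$ over $\Q$, so the map is similar to our companion matrix. We use these polynomials as coordinates, with the lattice and norm appearing in \eqref{eq:orbit}. On each boundary block we use the standard lattice and the maximum norm.

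In these coordinates the number of integral solutions of norm at most $R$ is a product over the blocks. The boundary blocks contribute $(2\lfloor R\rfloor+1)^b$. The block of $f^j$ contributes $Z_{t-1}(R)$. Over $\mathbb{C}$ that block splits into one Jordan block of size $j$ for each of the $D$ conjugates of $\alpha$, and these share the same $h$ and $\theta$. By Lemma~\ref{lem:block}, the product is $\asymp(1+R)^bW(R,t)$.

The change of coordinates is one fixed rational isomorphism, applied at each time separately. After multiplication by a fixed positive integer, it maps integer ghosts injectively to integral solutions and increases norms by at most a constant factor. The same is true of its inverse. Hence $\Gamma_t(R)\asymp(1+R)^bW(R,t)$, and Lemma~\ref{lem:lift} completes the proof.
\end{proof}

We record a by-product. Let $\Gamma_t^\circ(R)$ be the number of distinct persistent components among the integer ghosts of size at most $R$. The same comparison of coordinates, with the boundary blocks left out, gives
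\begin{gather}
\Gamma^\circ_t(R)\asymp W(R,t),\label{eq:many}\\
\Gamma^\circ_t(R)=1\quad\text{if }R<e^{th_*}/c,\label{eq:one}
\end{gather}
where the second line uses the last assertion of Lemma~\ref{lem:block}.

Theorem~\ref{thm:size} separates three sources of ambiguity. The factor $k^b$ comes from the first and last $n$ steps. A zero of positive height contributes a factor which starts at order $k$ and decays geometrically. A root of unity contributes a factor which never disappears: for $t\geq k+n$ we have $n_G(k,t)\asymp k^{b+a}$, where $a$ is the number of Jordan blocks of $F$ at roots of unity.

\section{Reconstruction Time}
\label{sec:recon}
Call $(x_{n+1},\dots,x_{t-n})$ the \emph{interior} of a hypothesis of length $t>2n$. Let $\tau(k)$ be the least $t>2n$ such that every sequence of $t$ observations of $G^{(k)}$ determines the interior, or $\infty$ if there is no such $t$. By sliding a window of length $\tau(k)$, a tracker which starts with no information reports exact occupancies with lag $n$ from time $\tau(k)$ onward.

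\begin{theorem}
\label{thm:recon}
Suppose that $d=0$. If $x_1$ is known, then for every $k$ the observations up to time $s+n$ determine $x_s$. If $x_1$ is unknown, there are three cases:
\begin{enumerate}
\item If $G$ has no zeros, then $\tau(k)=2n+1$ for all $k$.
\item If some zero is a root of unity, then $\tau(k)=\infty$ for all large $k$.
\item Otherwise, $\tau(k)=(\ln k)/h_*+O(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In a ghost of length $s+n$ with $g_1=0$, only the blocks of the form $\xi_r=J\xi_{r+1}$ can be nonzero. These vanish at time $s$, which proves the first statement.

At interior times only the persistent block can be nonzero. Since $F$ is invertible, two ghosts have the same interior exactly when they have the same persistent component. This proves case~1.

Now suppose that there are zeros. By \eqref{eq:one}, the interior is determined if $k<e^{th_*}/c$. On the other hand, $W(R,t)\geq Re^{-th_*}$. So \eqref{eq:many} gives $\Gamma_t^\circ(k/(2n^4))\geq2$ whenever $ke^{-th_*}$ exceeds a suitable constant. Lemma~\ref{lem:lift} then gives two hypotheses with the same observations and different interiors. Taking $h_*=0$ proves case~2, and taking $h_*>0$ proves case~3.
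\end{proof}

The bounded lag from a known start has no counterpart in models which are trackable for just one agent. There a wrong branch can survive for an arbitrarily long time \cite{Analytic}.

To illustrate the three cases, consider the ring $0\to1\to2\to3\to4\to0$ with a self-loop at $0$. Color a nonempty set $S\subseteq\{1,2,3,4\}$ red and the other nodes blue. A ghost has $g_s(i)=u_{s-i}$ for $i\geq1$, and $g_s(0)$ is fixed by the condition that the entries sum to zero. The only remaining constraint is $\sum_{i\in S}u_{s-i}=0$. Table~\ref{tab:ring} shows the outcome for three colorings. In the last row, $\mathcal M(z^3+z+1)=\lambda\approx1.4656$, so $1/h_*=3/\ln\lambda\approx7.85$.

\begin{table}
\centering
\caption{Three colorings of the five-node ring, for large $k$.}
\label{tab:ring}
\begin{tabular}{llll}
\toprule
$S$ & $\det(zI-F)$ & order of $n_G(k,t)$ & $\tau(k)$\\
\midrule
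$\{1\}$ & $1$ & $k^3$ (boundary) & bounded\\
$\{1,4\}$ & $z^3+1$ & $k^3$ (persistent) & $\infty$\\
$\{1,3,4\}$ & $z^3+z+1$ & $1+k^3\lambda^{-t}$ & $3\log_\lambda k+O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Entropy Rates and Random Populations}
\label{sec:entropy}
Fix transition probabilities $P_{uv}$ which are positive exactly on $E$, and let the agents be independent copies of the stationary Markov chain, with stationary law $\pi$. The occupancies $X_s$ then form a stationary Markov chain, and the observations are $Y_s=CX_s$. With $X_{[t]}=(X_1,\dots,X_t)$, the conditional entropy rate is
\begin{gather*}
H(X|Y)=\lim_{t\to\infty}\frac1tH(X_{[t]}|Y_{[t]}).
\end{gather*}
We measure it in nats. Constants in this section may also depend on $P$.

\begin{theorem}
\label{thm:entropy}
As $k\to\infty$, $H(X|Y)=\frac d2\ln k+O(1)$.
\end{theorem}
\begin{proof}
Each coordinate of $X_s$ or $Y_s$ is binomial, so its entropy is at most $\frac12\ln k+O(1)$. By \eqref{eq:dim}, $X_{[t]}$ is determined by $Y_{[t]}$ and a fixed set of at most $dt+n$ of its coordinates. This gives the upper bound.

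For the lower bound, write
\begin{gather*}
H(X_{[t]}|Y_{[t]})=H(X_{[t]})-H(Y_{[t]}).
\end{gather*}
Since $B$ has rank $m$, the sequences satisfying $Ax_s=Bx_{s+1}$ form a space of dimension $(n-m)t+m$. The kernel of the observation map on this space consists of the ghosts. By \eqref{eq:dim}, $Y_{[t]}$ lies in a space of dimension at most $(n-m-d)t+m$, so it is determined by that many of its coordinates. Its entropy rate is therefore at most $\frac12(n-m-d)\ln k+O(1)$. It remains to prove that
\begin{gather}
H(X_2|X_1)\geq\tfrac12(n-m)\ln k-O(1).\label{eq:step}
\end{gather}

Join two nodes if they have a common in-neighbor. The components of this graph correspond to the junctions, so a spanning forest has $n-m$ edges. For each forest edge $\{v,v'\}$, fix a common in-neighbor $u$ and a separate group of $\lfloor k/n\rfloor$ agents. Reveal the positions of all agents at times $1$ and $2$, with one exception: if a member of this group moves from $u$ into $\{v,v'\}$, do not reveal which of the two nodes it entered.

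The differences of unit vectors $\mathbf e_v-\mathbf e_{v'}$ along a forest are linearly independent. Given what was revealed, $X_2$ is thus an injective function of $n-m$ independent binomial variables with fixed success probabilities in $(0,1)$. Such a variable with $K$ trials has largest atom $O((1+K)^{-1/2})$, and hence entropy at least $\frac12\ln(1+K)-O(1)$. By Chebyshev's inequality, each $K$ is $\Omega(k)$ with probability $1-O(1/k)$. Conditioning cannot increase entropy, so \eqref{eq:step} follows.
\end{proof}

When $d=0$ the rate is exactly zero, because the number of hypotheses is bounded in $t$. What matters then is the time needed for reconstruction. Random occupancies fluctuate by about $\sqrt k$ instead of $k$, and this halves the time.

\begin{theorem}
\label{thm:random}
Suppose that $d=0$ and that $G$ has zeros. Let $k\to\infty$ with $t/\ln k\to a\in(0,\infty)$. The best probability of recovering the interior of $X_{[t]}$ exactly from $Y_{[t]}$ tends to one if $ah_*>\frac12$, and to zero if $ah_*<\frac12$.
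\end{theorem}
\begin{proof}
Let $\phi=(\phi_1,\dots,\phi_{t-1})$ be the array of edge counts. Call it \emph{typical} if every edge count and node count is within $\sqrt k\ln k$ of its mean. By Chebyshev's inequality, this fails with probability $O(t/\ln^2k)=o(1)$.

Suppose that $ah_*>\frac12$. The occupancies of two typical arrays with the same observations differ by a ghost of size at most $2\sqrt k\ln k=o(e^{th_*})$. By \eqref{eq:one} they have the same interior. So it suffices to report the interior of any typical array which fits the observations.

Suppose that $ah_*<\frac12$, and put $R=\sqrt k/\ln^3k$. By \eqref{eq:many} there is a set $\mathcal G$ of integer ghosts of size at most $R$, with distinct interiors, such that $|\mathcal G|\to\infty$. Write $\psi_\lambda(i)=\lambda^i/i!$. Multiplying multinomial probabilities gives the law of the edge counts (compare \cite{Sheldon}):
\begin{multline}
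\Pr(\phi)=\frac{k!}{k^k}\prod_v\psi_{k\pi_v}(x_1(v))\\
\times\prod_{s<t}\frac{\prod_{(u,v)\in E}\psi_{k\pi_uP_{uv}}(\phi_s(u,v))}{\prod_u\psi_{k\pi_u}(x_s(u))}.\label{eq:law}
\end{multline}

Let $\phi$ be typical and let $\tilde g$ be the lift of $g\in\mathcal G$. For large $k$, the array $\phi+\tilde g$ is nonnegative and has the same observations as $\phi$. Passing to it changes $O(t)$ arguments in \eqref{eq:law}, each by $O(R)$. Since $\psi_\lambda(i+1)/\psi_\lambda(i)=\lambda/(i+1)$, each unit change alters the logarithm by $O(\ln k/\sqrt k)$. The total change is $O(1/\ln k)$. Hence $\Pr(\phi+\tilde g)=(1+o(1))\Pr(\phi)$, uniformly in $\phi$ and $g$.

Fix an optimal estimator, which may be taken deterministic, and let $\mathcal S$ be the set of typical arrays on which it succeeds. The translates $\mathcal S+\tilde g$ are disjoint. Indeed, if $\phi+\tilde g=\phi'+\tilde g'$ with $\phi,\phi'\in\mathcal S$, then $\phi$ and $\phi'$ have the same observations and hence the same interior, which forces $g=g'$. Therefore $|\mathcal G|\Pr(\mathcal S)\leq1+o(1)$, and $\Pr(\mathcal S)\to0$.
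\end{proof}

Neither the threshold nor the leading term of the entropy rate depends on the transition probabilities. Both are properties of the weak model.

\section{Models With Prescribed Behavior}
\label{sec:extremal}
This section shows that every nonzero algebraic number is a zero of some model, and that populations of a given size can be much harder to analyze than the limit. We use \emph{two-sided} ghosts, which solve \eqref{eq:ghost} for all $s\in\Z$. By the list in Section~\ref{sec:bg}, they form a finite-dimensional space exactly when $d=0$, and the time shift then acts on that space as $F$.

The models consist of a hub and several \emph{petals}. A petal is a pair of disjoint paths of equal length, each leading from the hub back to the hub. Its nodes are named $(i,+)$ and $(i,-)$, where the position $i$ runs from one to the length of the petal. The two nodes at position one share a color which is used nowhere else.

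The conservation laws and these colors say exactly that a two-sided ghost is zero at the hub and equals $\pm u(s-i)$ at $(i,\pm)$ at time $s$. Here $u$ is an arbitrary sequence attached to the petal. Giving a new color to a set of nodes imposes the equation that their values sum to zero. The hub and all unused nodes receive one further color. This imposes nothing, since all the values together sum to zero.

\begin{theorem}
\label{thm:universal}
\leavevmode
\begin{enumerate}
\item For every nonconstant $p\in\Z[z]$ with $p(0)\neq0$, there is a strongly connected model with $d=0$ in which $F$ is similar to the companion matrix of $p$.
\item For every $r\geq1$, there is a strongly connected model with $12r+7$ nodes and $d>0$ such that $G^{(k)}$ is trackable for all $k<2^r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p=\sum_{i=0}^Dp_iz^i$. Take $\max_i|p_i|$ petals of length $D+3$. For each pair of consecutive petals, give a new color to $(2,+)$ in the first and $(2,-)$ in the second. All petals must then carry the same sequence $u$. For each $i$, color $(D+3-i,\operatorname{sign}p_i)$ red in $|p_i|$ of the petals. This imposes $\sum_ip_iu(s+i)=0$ for all $s$. The two-sided ghosts are thus the solutions of this recurrence, which proves the first part.

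For the second part, take petals of length three for sequences $u_0,\dots,u_r$ and $u_0',\dots,u_{r-1}'$. For each $l<r$, impose $u_l'-u_l=0$ at position two and $u_{l+1}-u_l-u_l'=0$ at position three. No node is used twice. The sequence $u_0$ is arbitrary, so $d>0$. It determines all the others and $u_r=2^ru_0$, so every nonzero two-sided integer ghost has size at least $2^r$. If $G^{(k)}$ is untrackable, subtract the two walks in the cycle criterion and extend the difference by zero. This gives such a ghost of size at most $k$.
\end{proof}

The second part shows that the bound in Theorem~\ref{thm:track} must be exponential. The first part connects tracking with a classical problem. Let $p$ be the primitive integer multiple of the characteristic polynomial of $F$. By Theorem~\ref{thm:size}, when $k$ is sufficiently large in terms of $t$, the number of hypotheses is $k^{b+\deg p}\mathcal M(p)^{-t}$ up to a power of $t$. Thus $\mathcal M(p)$ is the factor by which each observation thins the hypothesis set in this regime. Whether these factors can approach one without being equal to one is precisely Lehmer's problem on Mahler measures \cite{Lehmer}.

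Finally, we consider one population size at a time. The proof borrows from van Emde Boas \cite{Boas} the idea of using a bound in the maximum norm to make homogeneous equations express Boolean constraints.

\begin{theorem}
\label{thm:pspace}
Given a strongly connected model $G$ and an integer $k$, it is PSPACE-complete to decide whether $G^{(k)}$ is trackable. This holds with $k$ in unary or in binary.
\end{theorem}
\begin{proof}
The two walks in the cycle criterion can be guessed step by step in polynomial space. Membership in PSPACE follows from Savitch's theorem.

For hardness, we are given a circuit of NAND gates computing a map $\Psi$ from bit strings to bit strings of the same length, and we ask whether $\Psi^r(0)=0$ for some $r\geq1$. This problem is PSPACE-hard. Indeed, $\Psi$ can send $0$ to the initial configuration of a space-bounded machine, simulate the machine on nonzero strings, and return to $0$ only on acceptance.

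\emph{Equations.} Introduce an unknown sequence $y$. A \emph{bit} is an unknown sequence $w$ accompanied by two more unknowns $w'=y-w$ and $w''=w'-w$. If all values lie in $\{-1,0,1\}$, these equations force $w(s)\in\{0,y(s)\}$. Introduce a bit for each wire. For a gate with inputs $w_1,w_2$ and output $w_3$, introduce four more bits $e_{ij}$ and the equations
\begin{gather*}
e_{00}+e_{01}+e_{10}+e_{11}=y,\qquad w_3=y-e_{11},\\
w_1=e_{10}+e_{11},\qquad w_2=e_{01}+e_{11}.
\end{gather*}
Finally, equate each input wire at time $s$ with the corresponding output wire at time $s-L$. Here $L=M+N+2$, where $M$ is the total number of equations and $N$ is the number of unknowns. All coefficients are $\pm1$.

This system has a nonzero, finitely supported solution with values in $\{-1,0,1\}$ if and only if the orbit of $0$ returns to $0$. If it returns after $r$ steps, put $y=1$ at times $0,L,\dots,(r-1)L$, follow the computation at those times, and set everything to zero at other times. Conversely, let $s$ be the first time at which $y(s)\neq0$ in such a solution. The input at time $s$ is $0$. By induction, as long as the orbit has not returned, $y(s+rL)=y(s)$ and the input at time $s+rL$ is $y(s)\Psi^r(0)$. Finite support forces a return.

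\emph{The model.} Take a petal of length $2L-1$ for each unknown $u_1,\dots,u_N$. Impose equation $i$ at position $i+1$, using position $i+1+L$ for a delayed term. Then add $2N+1$ \emph{test loops} through the hub, each with $L-1$ positions and all possible edges between consecutive positions. Each of the first $M+1$ positions of a loop has one node, with a color of its own. For $l=1,\dots,N$, position $M+1+l$ has two nodes, marked $+$ and $-$. A two-sided ghost takes opposite values on these two nodes.

At position $M+1+l$, give a new color to the $+$ node of petal $l$ and the $-$ node of the first loop. Do the same for the $+$ node of each loop and the $-$ node of the next loop. Every loop must now copy the value of petal $l$ at that position. The two-sided ghosts therefore correspond exactly to the solutions of the equations. Put $k=4N+1$.

\emph{Correctness.} If $G^{(k)}$ is untrackable, the cycle criterion gives a nonzero, finitely supported integer ghost whose positive entries sum to at most $k$ at each time. If some $|u_l(s)|$ were at least two, the test loops alone would contribute at least $2(2N+1)>k$ at one time. So all values lie in $\{-1,0,1\}$, and the orbit returns.

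Conversely, take the ghost of the solution constructed above, which is supported on multiples of $L$. At every multiple of $L$, send one agent from the hub into each petal and each loop. Agents return from a petal after $2L$ steps and from a loop after $L$ steps, so this uses $2N+(2N+1)=k$ agents. Where the ghost is nonzero, let the agent use the node of value $1$ in one walk and the node of value $-1$ in a second walk. At all other choices, use the $+$ node in both walks. The two walks differ by the ghost, so they emit the same colors. Outside a finite interval they follow the same periodic sequence. They therefore give two distinct closed walks as in the cycle criterion.
\end{proof}

\section{Summary}
\label{sec:summary}
The behavior of large populations on a strongly connected weak model is governed by the matrix pencil $Q(z)$. If its defect $d$ is positive, all sufficiently large populations are untrackable, and independent agents lose $\frac d2\ln k+O(1)$ nats per step. If the defect is zero, all populations are trackable, and the number of hypotheses is $k^bW(k,t)$ up to a constant factor. Reconstruction from an unknown start then takes bounded time, takes $(\ln k)/h_*+O(1)$ steps, or is impossible for large $k$, according to the zeros of the pencil.

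The trackability test applies to every weak model, and Corollary~\ref{cor:colors} gives an optimal coloring of every strongly connected graph. The quantitative results assume strong connectivity and exact counts. Their extension to transient nodes and to noisy counts remains open.

\end{document}
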